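# Compression with Graphical Constraints: The Price of Connected Queries and Its Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the search for a random vertex of a graph $G$ by membership queries that must be connected in $G$. Karbasi and Zadimoghaddam introduced this model and gave a strategy with $4H(P)+2$ expected queries. Later work on twenty questions implies $H(P)+1$. We ask what the constraint really costs, that is, how far the best connected strategy can be from Huffman coding.

We answer in terms of the vertex connectivity $k$ and the maximum degree $\Delta$. Over all $k$-connected graphs, of any size, the worst loss is $\Theta(1/k)$. The loss vanishes at the sharp threshold $k=\log_2\Delta\pm O(\log\log\Delta)$: above it, connected queries attain the Huffman cost exactly, for every distribution. Below the threshold, the worst loss is $\Theta(\min\{k,\ \log_2\Delta-k\}/k^2)$. This determines the price of the constraint up to a constant factor for all $k$ and $\Delta$, outside a window of width $O(\log k)$ around the threshold.

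## I. INTRODUCTION

A target is drawn from a known distribution $P$, and we must identify it by asking whether it belongs to sets of our choice. When every set is allowed, this is lossless compression, and Huffman's algorithm [3] is optimal. A human answering the questions, or a probe sent through a network, cannot handle every set. Karbasi and Zadimoghaddam [1] model this by placing the objects on the vertices of a graph and allowing only connected sets.

Their starting point is that the complete graph gives back Huffman coding, and their result is that any connected graph is within a constant factor of it. This leaves open what lies in between. How much of the complete graph does Huffman coding need? When the graph is too poor, how much is lost?

Comparison with the entropy cannot settle these questions, since Huffman coding can itself exceed the entropy by almost one query. We therefore compare with the Huffman cost, and call the largest difference over all distributions the *price* of the graph. Let $g=\log_2\Delta-k$. Among $k$-connected graphs of maximum degree at most $\Delta$, the largest price behaves as follows, where $K$ is an absolute constant.

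| Range | Largest price |
|---|---|
| $g\le -K\log_2 k$ | exactly $0$ |
| $-K\log_2 k<g<4\log_2k+8$ | $O(\log k/k^2)$ |
| $g\ge 4\log_2k+8$ and $g\le k$ | $\Theta(g/k^2)$ |
| $g\ge 4\log_2k+8$ and $g> k$ | $\Theta(1/k)$ |

The number of objects does not appear. For example, once $d$ is a large enough constant, every $d$-regular $d$-connected graph is as good as the complete graph, for every distribution. The table also remains true when $\Delta$ is read as the number of vertices.

Section II reviews earlier work, Section III fixes notation, and Section IV states the problem. Section V contains the theorems and their proofs, and Section VI concludes.

## II. RELATED WORK

Identification with an arbitrary family of allowed queries is NP-hard [4]. The graphical model and the bound $4H(P)+2$ are from [1], and [2] extends the study to other constraints. Bruno and Vaccaro [5] treat queries of bounded size.

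The closest work is that of Dagan, Filmus, Gabizon and Moran [6]. Their Theorem 3.1 says that, on any ordered set, prefix queries and singleton queries achieve $H(P)+1$. A connected graph can be ordered so that all prefixes are connected. Hence
$$\text{every connected graph has a strategy of expected cost at most } H(P)+1. \tag{1}$$
They also study question sets that match or approach the Huffman cost, as do Filmus and Mehalel [7]. In those papers the question set is designed freely, whereas here the graph dictates it. We borrow three ideas from [6]: the reduction to dyadic distributions, the halving of elements that are hit by a random cut, and hard distributions made of a uniform part and a negligible tail.

Our second tool is connected domination. Censor-Hillel, Ghaffari and Kuhn [8] showed that $k$-connected graphs have fractional packings of $\Omega(k/\log n)$ connected dominating sets, and that this order is tight; see also [9]. Combined with Lemmas 5.2 and 5.3 below, their theorem gives price zero for $k\ge C\log n$ with some constant $C$. To locate the threshold we need the exact leading term, with $\Delta$ in place of $n$. To find the price below the threshold we also need a second-order term. Theorem 5.6 supplies both.

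Its proof uses the reduction of Hind and Oellermann [10], [11] and greedy merging in the style of Klein and Ravi [12]. An expression of the form $1-\Delta^{-1/k}$ also occurs in the set cover bound of Saket and Sviridenko [13]. Our lower-bound graphs are variants of the subset incidence graphs used in [8].

## III. DEFINITIONS AND NOTATION

We write $\log$ for $\log_2$, $x_+=\max\{x,0\}$, and $w(A)=\sum_{v\in A}w(v)$. The graph $G=(V,E)$ is simple and connected, with $n\ge2$ vertices.

*Definition 1:* A nonempty set $A\subseteq V$ is *proper* if $G[A]$ is connected. The graph is *$k$-connected* if $n>k$ and $V\setminus X$ is proper whenever $|X|<k$.

*Definition 2:* A *connected dominating set* (CDS) is a proper set $D$ such that every vertex outside $D$ has a neighbour in $D$. Every superset of a CDS is proper.

*Definition 3:* A *dyadic weighting* is a map $\mu:V\to\{0,\frac12,\frac14,\dots\}$ with $\mu(V)=1$. A *length vector* consists of positive integers $(\ell_t)_{t\in V}$ with $\sum_t2^{-\ell_t}=1$.

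*Definition 4:* Let $\mu$ be a dyadic weighting, $A$ a proper set, and $Z$ a set with $\mu(Z)\le\frac12$. Let $\mu'$ be obtained from $\mu$ by halving the weights in $Z$. The pair $(A,Z)$ is a *split* of $\mu$ if
$$\mu'(A)\le\tfrac12\quad\text{and}\quad\mu'(V\setminus A)\le\tfrac12 .$$
The split is *exact* if $Z=\emptyset$. A *$(\theta,c)$-split* is a random split such that $\Pr[v\in Z]\le c\mu(v)$ for all $v$, and $Z$ contains only vertices of weight less than $\theta$. The parameter $\theta$ is always a power of two. An exact split is a $(\theta,c)$-split for all $\theta$ and $c$.

We use two standard facts.

*Fact 1:* If some powers of two, each at most $2^{-a}$, have sum at least $2^{-a}$, then some of them sum to exactly $2^{-a}$.

Indeed, add them in decreasing order. The remaining gap is always a multiple of the next term.

*Fact 2:* A tree with nonnegative vertex weights of total $\beta$ has a vertex $z$ such that the components left by deleting $z$ can be gathered into three groups, possibly empty, each of weight at most $\beta/2$.

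Indeed, let $z$ be a weighted centroid, and merge the two lightest groups as long as there are at least four.

## IV. PROBLEM STATEMENT

A *demand* $P=(p_t)_{t\in V}$ is a probability distribution with positive entries. A *search policy* $f$ adaptively submits proper sets, and learns for each one whether it contains the target. It stops when a single candidate remains. No confirming query is charged, so that the complete graph corresponds to Huffman coding. Let $C_f(t)$ be the number of queries when the target is $t$, and put
$$\mathrm{OPT}_G(P)=\min_f\sum_tp_tC_f(t),\qquad L(P)=\min_\ell\sum_tp_t\ell_t ,$$
where $\ell$ ranges over length vectors. Thus $L(P)$ is the Huffman cost, and $H(P)\le L(P)\le \mathrm{OPT}_G(P)$. The *price* of $G$ is
$$\pi(G)=\sup_P\big(\mathrm{OPT}_G(P)-L(P)\big).$$
By (1), $\pi(G)\le1$. We call $G$ *lossless* if every length vector $\ell$ has a policy with $C_f(t)=\ell_t$ for all $t$. A lossless graph has price zero. It also matches the complete graph for any other increasing function of the query counts.

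**PRICE OF GRAPHICAL CONSTRAINTS:** Given $\Delta\ge k$, determine $\Pi(k,\Delta)$, the supremum of $\pi(G)$ over all $k$-connected graphs of maximum degree at most $\Delta$.

## V. MAIN RESULTS

*Theorem 5.1:* There is an absolute constant $K$ with the following property. Let $\Delta\ge k\ge2$ be integers, and let $g=\log\Delta-k$.

(a) If $g\le-K\log k$, then every $k$-connected graph of maximum degree at most $\Delta$ is lossless.

(b) In all cases,
$$\Pi(k,\Delta)\le\min\left\{\frac{120}{k},\ \frac{K\max\{g,\log k\}}{k^2}\right\}.$$

(c) If $g\ge4\log k+8$, then
$$\Pi(k,\Delta)\ge\frac{\min\{g,k\}}{8k^2},$$
and this is witnessed by a graph with at most $\Delta$ vertices.

Part A reduces the search to finding splits, and Part B proves the bound $120/k$. Part C constructs light connected dominating sets, from which Part D derives (a) and the rest of (b). Part E proves (c).

### A. From Splits to Search: The Role of Dyadic Weights

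---
**Algorithm 1** Search by splits

**Input:** Constraint graph $G$, length vector $\ell$.

1. Set $S=V$ and $\mu(t)=2^{-\ell_t}$ for all $t$.
2. **While** $|S|\ge2$:
   - Draw a split $(A,Z)$ of $\mu$ and query $A$.
   - Replace $S$ by $S\cap A$ or $S\setminus A$, according to the answer.
   - Set $\mu=0$ outside $S$, and double the weights in $S\setminus Z$.
   - As long as $\mu(S)<1$, double a smallest positive weight.
3. Return the vertex in $S$.

---

*Lemma 5.2:* If every dyadic weighting of $G$ has an exact split, then $G$ is lossless. If every dyadic weighting has a $(\theta,c)$-split and $c\theta\le1$, then Algorithm 1 finds each target $t$ in at most $\ell_t+2c\theta$ expected queries, and $\pi(G)\le2c\theta$.

*Proof:* Since $\mu'(V)\ge\frac34$, both sides of a split meet $S$. So $S$ shrinks in every round. After the weights in $S\setminus Z$ are doubled, the total is at most $1$. The deficit is a multiple of the smallest positive weight, so the last step restores the total to exactly $1$. In each round the weight of the target does not decrease, and it at least doubles unless the target is in $Z$.

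With exact splits, $t$ is therefore found within $\ell_t$ queries. Kraft's inequality forces equality for all $t$.

For the second claim, let
$$\varphi(q)=\log(1/q)+2c(\theta-q)_+,$$
which is decreasing. We show by induction on $|S|$ that a target of current weight $q$ needs at most $\varphi(q)$ further queries in expectation. This is clear when $|S|=1$. If $q\ge\theta$, the expectation is at most $1+\varphi(2q)=\varphi(q)$. If $q<\theta$, then $q\le\theta/2$, so $2cq\le1$ and $\varphi(q)-\varphi(2q)=1+2cq$. The expectation is then at most
$$1+\varphi(2q)+cq(1+2cq)\le1+\varphi(2q)+2cq=\varphi(q).$$
Finally, take Huffman lengths for $P$. Some outcome of the random choices gives a deterministic policy of average cost at most $L(P)+2c\theta$. ■

We obtain splits in two ways.

*Lemma 5.3:* Let $G$ be $k$-connected. A dyadic weighting $\mu$ has an exact split if either (i) some set $X$ with $|X|<k$ has $\mu(X)\ge\frac12$, or (ii) some CDS $D$ has $\mu(D)\le\frac12$.

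*Proof:* By Fact 1, there is a set $Y$ of weight exactly $\frac12$ inside $X$, or inside $V\setminus D$, respectively. In both cases $V\setminus Y$ is proper. ■

*Lemma 5.4:* Let $\mu$ be a dyadic weighting and $B$ a proper set. Let $R_1,R_2$ be disjoint sequences of vertices outside $B$, all of weight less than $\theta\le\frac12$. Suppose that the union of $B$, any prefix of $R_1$, and any prefix of $R_2$ is proper. If each of
$$\mu(R_1),\qquad\mu(R_2),\qquad\tfrac12-\mu(B),\qquad\mu(B\cup R_1\cup R_2)-\tfrac12$$
is at least $\gamma>0$, then $\mu$ has a $(\theta,1/\gamma)$-split.

*Proof:* Put $m_i=\mu(R_i)$ and $s=\frac12-\mu(B)$. Lay out the vertices of $R_i$, in order, as consecutive intervals of lengths $\mu(v)$ in $[0,m_i]$. Choose $x_1$ uniformly from $[\max\{0,s-m_2\},\min\{m_1,s\}]$, and let $x_2=s-x_1\in[0,m_2]$. Each $x_i$ is uniform on an interval of length
$$\min\{m_1,\ m_2,\ s,\ m_1+m_2-s\}\ge\gamma .$$
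Let $A$ consist of $B$ and, for $i=1,2$, the vertices of $R_i$ whose midpoints are at most $x_i$. This set is proper. Let $Z$ consist of the vertices whose intervals contain the corresponding $x_i$ in their interior. There are at most two, each of weight at most $\frac14$, and $\Pr[v\in Z]\le\mu(v)/\gamma$.

Each $v\in R_i$ has a part of its interval of length at least $\mu'(v)$ on its own side of $x_i$. Hence $\mu'(A)\le\mu(B)+x_1+x_2=\frac12$, and likewise $\mu'(V\setminus A)\le\frac12$. ■

### B. Cheap Splits: The Role of Connectivity

Connectivity lets us set the heavy vertices aside, so that they are never halved. When some of them are needed inside the query, it also lets us reach them cheaply.

*Theorem 5.5:* Every $k$-connected graph has $\pi(G)\le120/k$.

*Proof:* By (1) we may assume $k\ge120$. Let $\theta$ be the power of two in $[3/k,6/k)$, so that $\theta\le\frac1{32}$. By Lemma 5.2, it suffices to give every dyadic weighting $\mu$ a $(\theta,10)$-split.

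Let $X=\{v:\mu(v)\ge\theta\}$. Then $|X|\le k/3$, so Lemma 5.3(i) applies if $\mu(X)\ge\frac12$. Assume that $\mu(X)<\frac12$. Then $|X|<k/6$, and $G-X$ is connected and has weight $\beta>\frac12$.

Apply Fact 2 to a spanning tree of $G-X$, obtaining a vertex $z$ with $\mu(z)\le\frac1{64}$. Let $U_1$ be the heaviest of the three groups and $U_2$ the union of the other two. Then $\mu(U_i)\ge\beta/3-\mu(z)$ for $i=1,2$.

If $\mu(X)<\frac14$, let $Y=\emptyset$. Otherwise choose $Y\subseteq X$ with $\mu(Y)=\frac14$. This is possible by Fact 1, because all weights in $X$ are at most $\frac14$. In both cases
$$|Y|\le k/12\quad\text{and}\quad\beta+\mu(Y)\ge\tfrac34 .$$
By Menger's theorem, each $y\in Y$ is joined to $z$ by $k$ internally disjoint paths. At least $5k/6$ of them have no interior vertex in $X$. Choose among these a path whose interior has weight at most $6\beta/(5k)$. The interiors of all chosen paths together weigh at most $\beta/10$.

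Let $B$ consist of $z$ and the vertices of the chosen paths. Let $R_i$ be $U_i\setminus B$, ordered by distance from $z$ in the tree. The tree parent of a vertex of $R_i$ is in $B$ or earlier in $R_i$, so the prefix condition of Lemma 5.4 holds. Moreover,
$$\mu(R_i)\ge\frac\beta3-\frac\beta{10}-\frac1{64}\ge\frac1{10},\qquad \frac12-\mu(B)\ge\frac14-\frac1{10}-\frac1{64}\ge\frac1{10},$$
and $\mu(B\cup R_1\cup R_2)=\beta+\mu(Y)\ge\frac34$. So Lemma 5.4 applies with $\gamma=\frac1{10}$. ■

### C. Light Dominating Sets: The Role of Degree

By Lemma 5.3(ii), we want a CDS that carries at most half of the weight. The main term in the next theorem equals $\frac12$ exactly when $k=\log\Delta$. The second term on the left is an additional saving on heavy vertices. It is what determines the price just below the threshold.

*Theorem 5.6:* There is an absolute constant $c_0$ with the following property. Let $G$ be $k$-connected, $k\ge2$, with maximum degree at most $\Delta\le4^k$. Let $w\ge0$ be vertex weights with $w(V)=1$. Let $0<\delta\le1$ and $X=\{v:w(v)\ge20\delta/k\}$. Then $G$ has a CDS $D$ with
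$$w(D)+\frac\delta8\,w(D\cap X)\le1-\Delta^{-1/k}+c_0\frac{\log k}{k}.$$

*Proof:* Taking $c_0$ large, we may assume $k\ge5$. Put $\alpha=\Delta^{1/k}\in(1,4]$.

**Terminals.** Pick each vertex independently with probability $(\ln k)/k$, and then add every vertex that is not dominated. All degrees are at least $k$, so each vertex ends up in the set with probability at most $(1+\ln k)/k$. Hence there is a dominating set $T$ with
$$w(T)\le(1+\ln k)/k. \tag{2}$$
Add all vertices of weight zero to $T$, and let $U=V\setminus T$. If $T$ is proper, we are done. Otherwise we must connect it.

**Legs.** Call two paths *element-disjoint* if they share no edge and no vertex outside $T$. We use the theorem of Hind and Oellermann [10], as stated in [11, Theorem 1.3]:

> Suppose that every two vertices of $T$ are joined by $k$ element-disjoint paths, and let $e$ be an edge with both ends outside $T$. Then this property is preserved by deleting $e$ or by contracting $e$.

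The property holds in $G$ by Menger's theorem. Apply the theorem until no such edge remains. The contracted sets partition $U$ into proper sets, which we call *clusters*.

Consider a partition of $T$ into two nonempty parts with no edge between them. In the reduced graph, a path between the parts must visit a cluster adjacent to both. So at least $k$ clusters are adjacent to both parts.

Fix a rooted spanning tree of each cluster. For $u\in U$, fix a neighbour $h(u)\in T$ and put $\bar w(u)=w(u)$. For $x\in T$, put $h(x)=x$ and $\bar w(x)=0$. The *legs* of $u\in U$ are its neighbours in $T$ and its children in the cluster tree. There are at most $\Delta$ of them, and each vertex of $U$ is a leg of at most one vertex. Let
$$e_u=\{h(x):x\text{ is a leg of }u\}.$$
Then $h(u)\in e_u$. If $v$ is a child of $u$, then $h(v)\in e_u\cap e_v$. The sets $e_u$ of one cluster cover all its neighbours in $T$. Consequently, a cluster adjacent to both parts contains some $u$ for which $e_u$ meets both parts. We have shown:

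$(*)$ For every partition of $T$ into two nonempty parts with no edge between them, at least $k$ of the sets $e_u$ meet both parts.

**The process.** We maintain a partition of $T$ into *classes*, initially the components of $G[T]$, while a time parameter $\tau$ increases from $0$.

Let $\rho_u$ be the number of classes that meet $e_u$, other than the class of $h(u)$. For each of these classes, choose a leg $x$ of $u$ with $h(x)$ in that class and $\bar w(x)$ as small as possible. These $\rho_u$ legs are the *best legs* of $u$. The *value* of a leg $x$ at time $\tau$ is $(\tau-5\bar w(x))_+$. Let $\sigma_u(\tau)$ be the total value of the best legs of $u$, and define
$$F_u(\tau)=\alpha\,w(u)\,\min\{1,\tau/w(u)\}^{1/k}.$$
*Buying* a leg $x$ of $u$ merges the classes of $h(x)$ and $h(u)$.

---
**Algorithm 2** Connecting the terminals

Let $\tau$ increase. At each time $\tau>0$, apply the following rules until neither applies.

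1. If $u\in U$ is not a hub and $\sigma_u(\tau)\ge F_u(\tau)$, declare $u$ a *hub*, set $\tau_u=\tau$, and buy all its best legs of positive value.
2. If a hub has a best leg $x$ with $5\bar w(x)\le\tau$, buy $x$.

**Output:** $D=T\cup Q\cup\Lambda$, where $Q$ is the set of hubs and $\Lambda$ is the set of bought legs that lie in $U$.

---

For $\tau<w(u)/\Delta$ we have
$$\sigma_u(\tau)\le\Delta\tau<w(u)\big(\Delta\tau/w(u)\big)^{1/k}=F_u(\tau).$$
So every hub satisfies $\tau_u\ge w(u)/\Delta$, and therefore $F_u(\tau_u)\ge w(u)$. Every application of a rule merges classes, and $\sigma_u$ and $F_u$ are continuous between applications. Hence the process is well defined and has finitely many events.

Each class lies in one component of $G[D]$, because a bought leg $x$ of $u$ gives the walk $h(u),u,x,h(x)$ in $D$. For vertices that never become hubs, put $\tau_u=\infty$ and $F_u(\tau_u)=\alpha w(u)$.

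Let $N(\tau)$ be the number of classes after the rules have been applied at time $\tau$, and put $y(\tau)=\tau(N(\tau)-1)$. For a function $f$, write $\langle f\rangle=\int_0^\infty f(\tau)\,d\tau/\tau$. We shall estimate $\langle y\rangle$ from both sides. For $u\in U$ define
$$\begin{aligned}
f_u(\tau)&=F_u(\tau)&&\text{for }w(u)/\Delta\le\tau<\min\{w(u),\tau_u\},\\
\chi_u(\tau)&=\Delta\tau&&\text{for }\tau<w(u)/\Delta,\\
\psi_u(\tau)&=\min\{\tau,5w(u)\}&&\text{for }\tau\le5k\,w(u),
\end{aligned}$$
each function being zero elsewhere. The main term and the error term are
$$M=\frac1{k-1}\sum_{u\in U}f_u,\qquad\mathcal E=\frac1{k-1}\sum_{u\in U}(\chi_u+10\psi_u).$$

*Lemma 5.7:* For all $\tau>0$ we have $y(\tau)\le M(\tau)+\mathcal E(\tau)$.

*Proof:* We may assume $N(\tau)\ge2$. Apply $(*)$ to each class and its complement in $T$. This gives
$$kN(\tau)\le\sum_{u:\rho_u\ge1}(\rho_u+1). \tag{3}$$
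Let $\Psi_u$ be the sum of $\psi_v$ over the children $v$ of $u$. We claim that whenever $\rho_u\ge1$,
$$(1-1/k)\,\tau(\rho_u+1)\le f_u+\chi_u+6\psi_u+4\Psi_u. \tag{4}$$

First suppose that $\tau\ge\tau_u$ or $\tau\ge8w(u)$. Then every best leg $x$ of $u$ has value at most $\tau/2$. If $u$ is already a hub, this holds because Rule 2 does not apply. Otherwise it holds because $\sigma_u<F_u\le4w(u)\le\tau/2$. Thus $5\bar w(x)\ge\tau/2$, so $x$ is a child of $u$ and $\psi_x\ge\tau/2$. Therefore $\tau(\rho_u+1)\le2\tau\rho_u\le4\Psi_u$, which gives (4).

Now suppose that $\tau<\tau_u$ and $\tau<8w(u)$. Then $\tau\le2\psi_u$. For each best leg $x$, the time $\tau$ equals the value of $x$ plus $\min\{\tau,5\bar w(x)\}$. This minimum is zero if $x\in T$, and at most $\psi_x+\tau/k$ if $x$ is a child. Summing over the best legs,
$$(1-1/k)\,\tau\rho_u\le\sigma_u+\Psi_u .$$
It remains to bound $\sigma_u$:

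- If $\tau<w(u)/\Delta$, then $\sigma_u\le\chi_u$.
- If $w(u)/\Delta\le\tau<w(u)$, then $\sigma_u<F_u=f_u$.
- If $\tau\ge w(u)$, then $\sigma_u<F_u\le4w(u)\le4\psi_u$.

This proves (4). Now sum (4) over $u$ and use (3). Each vertex has at most one parent, so $\sum_u\Psi_u\le\sum_u\psi_u$, and the lemma follows. ■

**The cost of the process.** Both $M$ and $\mathcal E$ vanish for large $\tau$. Hence eventually $N=1$, and $D$ is a CDS.

It also follows that $\langle y\rangle=\int_0^\infty(N-1)\,d\tau$ is the sum of the times of all merges. When a leg $x$ is bought, the time equals $5\bar w(x)$ plus the value of $x$. The values of the legs bought when $u$ becomes a hub add up to at least $F_u(\tau_u)$. Thus
$$\langle y\rangle\ge\sum_{u\in Q}F_u(\tau_u)+5w(\Lambda). \tag{5}$$
Direct integration gives
$$\langle\chi_u\rangle=w(u),\qquad\langle\psi_u\rangle=5(1+\ln k)w(u),\qquad\langle f_u\rangle=k\big(F_u(\tau_u)-w(u)\big).$$
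So $\langle\mathcal E\rangle=O(\log k/k)$. Since $F_u\le4w(u)$ and $w(U\setminus Q)\le1-w(Q)$, we also get
$$\begin{aligned}\langle M\rangle&\le\sum_{u\in U}\big(F_u(\tau_u)-w(u)\big)+\frac3{k-1}\\&\le\sum_{u\in Q}F_u(\tau_u)+\alpha-1-\alpha w(Q)+\frac3{k-1}.\end{aligned}\tag{6}$$

The saving on $X$ arises because a heavy hub pushes $y$ well below its upper bound, and $y$ needs time to recover.

*Lemma 5.8:* $\langle y\rangle+\frac\delta2w(Q\cap X)\le\langle M\rangle+O(\log k/k)$.

*Proof:* Write $\tau'=e^{-\delta}\tau$. Let $J(\tau)$ be the total weight of the hubs $u\in X$ with $\tau'<\tau_u\le\tau$. Then $\langle J\rangle=\delta\,w(Q\cap X)$.

If $j$ legs are bought when $u$ becomes a hub, then $j\tau_u\ge F_u(\tau_u)\ge w(u)$. Hence $\tau\big(N(\tau')-N(\tau)\big)\ge J(\tau)$, that is,
$$y(\tau)\le e^\delta y(\tau')-J(\tau).$$
We have $M\le4/(k-1)\le5/k$ and $e^\delta-1\le2\delta$. If $J(\tau)>0$, then $J(\tau)\ge20\delta/k$, and so $(e^\delta-1)M(\tau')\le J(\tau)/2$. In this case Lemma 5.7, applied at time $\tau'$, gives
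$$y(\tau)\le M(\tau')+3\mathcal E(\tau')-J(\tau)/2 .$$
If $J(\tau)=0$, we apply Lemma 5.7 at time $\tau$. In both cases,
$$y(\tau)+\tfrac12J(\tau)\le M(\tau)+\big(M(\tau')-M(\tau)\big)_++\mathcal E(\tau)+3\mathcal E(\tau').$$
Each $f_u$ is at most $4w(u)$, and it is nondecreasing except for a single drop to zero. So $f_u(\tau')>f_u(\tau)$ only on a set of $d\tau/\tau$-measure at most $\delta$. The second term on the right therefore integrates to at most $4\delta/(k-1)$. Since $d\tau/\tau$ is invariant under scaling, the last two terms integrate to $4\langle\mathcal E\rangle$. ■

Combine (5), (6) and Lemma 5.8. The sums of $F_u(\tau_u)$ cancel, leaving
$$\alpha w(Q)+\frac\delta2w(Q\cap X)+5w(\Lambda)\le\alpha-1+O(\log k/k).$$
Divide by $\alpha\in(1,4]$, note that $5/\alpha\ge1+\delta/8$, and add the contribution of $T$ from (2). This proves the theorem. ■

### D. The Threshold

*Proof of Theorem 5.1(a) and (b):* We may assume that $k$ exceeds any fixed constant. Indeed, for bounded $k$ and large $K$, part (a) is vacuous because $g\ge-k$, and part (b) follows from $\pi\le1$. Let $G$ be $k$-connected with maximum degree at most $\Delta$. Since $2^{-x}\ge1-x\ln2$ for all real $x$,
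$$1-\Delta^{-1/k}=1-2^{-1-g/k}\le\frac12+\frac{\ln2}2\cdot\frac gk. \tag{7}$$

If $g\le-3c_0\log k$, then (7) and Theorem 5.6 give every dyadic weighting a CDS of weight at most $\frac12$. Lemmas 5.3(ii) and 5.2 now prove (a).

For (b), put $\bar g=\max\{g,\log k\}$ and $c_1=640(c_0+1)$. Let $\theta$ be the power of two in $[c_1\bar g/k^2,\ 2c_1\bar g/k^2)$. In view of Theorem 5.5, it remains to show that $\pi(G)\le512\theta$. If $\theta>20/k$, this already follows from Theorem 5.5. So assume that $\delta=k\theta/20\le1$. Then
$$(c_0+1)\bar g/k\le\delta/32, \tag{8}$$
and in particular $\Delta\le2^{33k/32}$. Put $\gamma=1/256$. As $k$ is large, $\theta\le\gamma$. By Lemma 5.2, it suffices to give each dyadic weighting $\mu$ a $(\theta,1/\gamma)$-split. Let $X=\{v:\mu(v)\ge\theta\}$.

*Case 1: $\mu(X)\ge\frac34$.* By Theorem 5.6, (7) and (8), some CDS $D$ satisfies
$$\mu(D)+\frac\delta8\mu(D\cap X)\le\frac12+\frac\delta{32}.$$
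If $\mu(D)>\frac12$, then $\mu(D\cap X)>\frac14$, which contradicts this inequality. So $\mu(D)\le\frac12$, and Lemma 5.3(ii) gives an exact split.

*Case 2: $\mu(V\setminus X)>\frac14$.* Here we set aside a supply of light vertices that can be added to the query freely.

Let $X_0=\{v:\mu(v)\ge\gamma\}$. Then $X_0\subseteq X$ and $|X_0|\le256<k$. If $\mu(X_0)\ge\frac12$, apply Lemma 5.3(i). Otherwise, since $\mu(X_0)$ is a multiple of $\gamma$, the graph $G'=G-X_0$ has weight at least $\frac12+\gamma$.

This graph is $(k-256)$-connected, and $\Delta^{1/(k-256)}\le3$ for large $k$. Apply Theorem 5.6 to $G'$, with weights proportional to $\mu$ outside $X$ and zero on $X$. For large $k$ we obtain a CDS $D$ of $G'$ with
$$\mu(D\setminus X)\le\tfrac34\,\mu(V\setminus X).$$
So the set $R=V\setminus(X\cup D)$ has $\mu(R)\ge\frac1{16}=16\gamma$.

Take a spanning tree of $G'$ in which every vertex outside $D$ is a leaf attached to $D$. Apply Fact 2 to it with the weights $\mu$, obtaining a vertex $z$ and three groups. Since $\mu(z)<\gamma$, one of the groups, say $W$, has $\mu(W\cap R)\ge5\gamma$. Put
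$$R'=W\cap R,\qquad B_0=(W\cup\{z\})\setminus R' .$$
The set $B_0$ arises from a subtree by removing leaves, so it is proper. Every vertex of $R'$ has a neighbour in $B_0$. Also $\mu(B_0\cup R')\le\frac12+\gamma$.

The graph $G'-R'$ is connected, because it contains $D$. Starting from $B=B_0$, add vertices of $G'-R'$ to $B$ one at a time, keeping $B$ proper, until $\mu(B\cup R')\ge\frac12+\gamma$. This point is reached, since $G'$ has at least that weight. All weights in $G'$ are below $\gamma$, so at this point $\mu(B\cup R')\le\frac12+2\gamma$. Hence $\frac12-\mu(B)\ge3\gamma$.

Finally, divide $R'$ into two sequences $R_1,R_2$, each of weight at least $\gamma$. All their vertices are adjacent to $B$ and have weight less than $\theta$. Lemma 5.4 gives the required split. ■

*Corollary 5.9:* There is a constant $d_0$ such that, for all $d\ge d_0$, every $d$-regular graph with connectivity at least $d/2$ is lossless.

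This is immediate from Theorem 5.1(a). It covers the hypercubes of large dimension. It also covers all connected vertex-transitive graphs of large degree $d$, whose connectivity is at least $2d/3$ [14].

### E. A Matching Lower Bound

*Theorem 5.10:* Let $k\ge2$, and let $m\ge2k$ be a power of two. There is a $k$-connected graph $G$ with at most $4m\cdot2^{k+k^2/m}$ vertices and $\pi(G)\ge1/(2m)$.

*Proof:* Let $X$ be a set of $2m$ vertices, and let $q=\binom mk/\binom{2m}k$. Since $2(m-i)\ge m$ for $i<k$,
$$2^k\le\frac1q=2^k\prod_{i=0}^{k-1}\Big(1+\frac{i}{2(m-i)}\Big)\le2^{k+k^2/m}.$$
Choose $\lceil2m/q\rceil$ independent uniform $k$-subsets of $X$. A fixed $m$-subset of $X$ contains none of them with probability at most $e^{-2m}$. There are fewer than $2^{2m}$ such subsets. So there is a family $\mathcal F$ of at most $\lceil2m/q\rceil$ sets of size $k$ such that every $m$-subset of $X$ contains a member of $\mathcal F$.

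For each $F\in\mathcal F$, create a vertex adjacent exactly to $F$. Create $k$ further vertices, each adjacent exactly to $X$. There are no other edges. The resulting graph has $n\le3m+2m/q\le4m/q$ vertices.

This graph is $k$-connected. After fewer than $k$ deletions, one of the further vertices survives and is adjacent to all that remains of $X$. Every other survivor outside $X$ still has a neighbour in $X$.

Let $j=\log(2m)$. Without constraints, there is a code whose lengths on $X$ sum to $2mj+1$. To get it, take the complete tree of depth $j$ on $X$, push one leaf down a level, and place all the other vertices below its new sibling. We claim that every policy on $G$ satisfies
$$\sum_{x\in X}C_f(x)\ge2mj+2. \tag{9}$$

We may assume that the first query divides $V$ into nonempty sets $V_1,V_2$, one of which is proper. Put $r_x=j-C_f(x)$ and $s_i=\sum_{x\in X\cap V_i}(1+r_x)$. Then (9) says that $s_1+s_2\le2m-2$. Kraft's inequality gives
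$$\sum_{x\in X\cap V_i}2^{r_x}\le m,$$
with strict inequality if $V_i\not\subseteq X$. For integers $r$ we have $2^r\ge1+r$. So $s_i\le m$, and $s_i\le m-1$ if $V_i\not\subseteq X$. This proves (9) unless one side, say $V_1$, is contained in $X$.

In that case $|V_1|\le m-1$. Indeed, if $V_1$ is proper, then it is a single vertex. If $V_2$ is proper, then $V_1$ contains no member $F$ of $\mathcal F$, since the vertex of $F$ would be isolated in $G[V_2]$. Hence $a=|X\cap V_2|\ge m+1$. For integers $r$ we also have $2^r\ge1+r/2$. Therefore
$$a+\frac12\sum_{x\in X\cap V_2}r_x<m,$$
which gives $s_2\le2m-a-1\le m-2$. Together with $s_1\le m$, this proves (9).

Now let the demand put mass $1-\varepsilon$ uniformly on $X$ and mass $\varepsilon$ uniformly on the remaining vertices. The code above has depth at most $n$, so
$$\mathrm{OPT}_G(P)-L(P)\ge\frac{1-\varepsilon}{2m}-\varepsilon n .$$
Letting $\varepsilon\to0$ completes the proof. ■

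*Proof of Theorem 5.1(c):* Let $m$ be the least power of two that is at least $2k^2/\min\{g,k\}$. Then
$$m\ge2k,\qquad k^2/m\le g/2,\qquad m<4k^2/\min\{g,k\}\le4k^2 .$$
The graph of Theorem 5.10 has at most $16k^2\,2^{k+g/2}$ vertices. This is at most $2^{k+g}=\Delta$, because $g\ge4\log k+8$. Its price is at least $1/(2m)>\min\{g,k\}/(8k^2)$. ■

## VI. CONCLUSION

We determined how much is lost, relative to Huffman coding, when queries must be connected in a graph. Connectivity $k$ alone limits the loss to $O(1/k)$, and this order is attained. As $k$ approaches $\log\Delta$, the worst loss decreases in proportion to $(\log\Delta-k)/k^2$. Once $k\ge\log\Delta+O(\log\log\Delta)$, the lengths of every complete prefix code are realized exactly. The constants in our upper bounds are large and have not been optimized. In the window $|\log\Delta-k|=O(\log k)$ we prove only the upper bound $O(\log k/k^2)$, and the precise behaviour there remains open.
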